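# SETH Lower Bounds for Sampling and Splitting Arrangement Vertices in Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Regression (*QR*) fits $d$ coefficients to $n$ observations, and an optimal fit is found at a vertex of an arrangement of $n$ hyperplanes. The RandomizedQR algorithm of Shetiya, Hasan, Asudeh and Das searches for this vertex by repeatedly sampling a vertex inside a slab. Each sample takes $O(n^{d-1}\log n)$ time, and they ask for an efficient deterministic way to split the vertices of a slab evenly. Reductions from $d$-SUM leave room for an exponent near $d/2$.

This paper shows that the best exponent is $(1-o(1))d$, assuming the randomized Strong Exponential Time Hypothesis (SETH). For every $\varepsilon>0$ and every sufficiently large fixed $d$, no $O(n^{(1-\varepsilon)d})$-time algorithm can sample a vertex in a slab, split those vertices parallel to the slab, or reproduce the samples of RandomizedQR. If the slab holds at least $n^{d-t}$ vertices, for an integer $2\le t\le d$, then rejection sampling takes $O(n^t)$ expected time, and $O(n^{(1-\varepsilon)t})$ is impossible under the same assumptions. These bounds concern the search step and do not apply to QR itself.

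## 1 Introduction

Linear regression predicts a response from $d-1$ predictors, given $n$ observations. Quantile Regression does so by minimizing a weighted absolute error, which makes it less sensitive to outlying responses than least squares. Each observation defines a hyperplane in the space of coefficients, and an optimal fit is a vertex of the resulting arrangement.

Shetiya et al. [1] search for this vertex with an algorithm called RandomizedQR. It maintains an interval for one coefficient, and calls a vertex *embraced* if its coefficient lies in that interval. The divide step samples an embraced vertex uniformly. The conquer step decides on which side of the sample the optimum lies.

The expected running time is $O(dn^{d-1}\log^2 n)$, and the divide step dominates it. They leave open whether the embraced vertices can be halved efficiently and deterministically. This paper asks how far the exponent $d-1$ can be lowered, with or without randomness.

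### 1.1 Prior Work

In the plane, the divide step is slope selection, which takes $O(n\log n)$ deterministic time [2]. In higher dimensions it is closely related to affine degeneracy testing. Erickson and Seidel [3] proved that testing $n$ points of $\mathbb R^d$ for degeneracy requires $\Omega(n^d)$ orientation tests. That bound does not cover algorithms that use other operations.

For general algorithms, the hardness results I know come from $d$-SUM [4, 5]. An axis-parallel grid has a vertex in a thin diagonal slab exactly when a $d$-SUM instance has a solution. Since $d$-SUM takes $O(n^{\lceil d/2\rceil}\log n)$ time, this route cannot give an exponent above $\lceil d/2\rceil$.

| Dimension | Algorithms | Conditional lower bounds |
|---|---|---|
| $d=2$ | Selection in $O(n\log n)$ [2] | |
| General $d$ | Sampling in $O(n^{d-1}\log n)$ [1] | Exponent $\lceil d/2\rceil$ if $d$-SUM requires it; $\Omega(d)$ under ETH [5] |

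*Table 1: Earlier results on vertices in a slab.*

QR itself can be solved in linear time in fixed dimension by prune-and-search [6], which never splits the embraced vertices.

The proof below borrows several ideas. Listing the assignments of groups of variables is Williams's split-and-list method [7]. Expressing sums over paths by linear algebra goes back to Valiant [8]. Williams [9] and Chen [10] packed Boolean vectors into a few integers, obtaining quadratic lower bounds in slowly growing dimension. As I recall it, Saha, Xu and Ye [11] reached arbitrarily slow growth by using class field towers, following OpenAI's unit-distance construction. Lemma 1 is a multilinear version of that packing idea, and it is proved here in full.

### 1.2 Technical Contributions

The first contribution is a reduction from satisfiability that spends only one dimension on each group of variables. A group chooses one hyperplane, and the chosen hyperplanes form a triangular system whose solution evaluates all the clauses. This is what raises the exponent from $d/2$ to nearly $d$.

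The second contribution is a lower bound for the divide step across a range of densities. It holds even if the algorithm only has to return some value between the smallest and largest embraced coordinates. Thus rejection sampling, which [1] considers and discards, has a nearly optimal exponent in large fixed dimension under SETH.

The third contribution is a family of median regression instances that lead RandomizedQR into the hard slabs. An implementation therefore cannot avoid the bound by exploiting how its intervals arise.

The reduction also applies to counting, selection, extreme vertices and colorful affine degeneracy. A routine deterministic algorithm completes Table 2.

| Task | Upper bound | Impossible under SETH for fixed $d\ge d_0(\varepsilon)$ |
|---|---|---|
| Sample an embraced vertex | $O(n^{d-1}\log n)$ [1] | $O(n^{(1-\varepsilon)d})$, Theorem 3 |
| Sample among at least $n^{d-t}$ of them, $t\in\{2,\dots,d\}$ | $O(n^t)$, by rejection | $O(n^{(1-\varepsilon)t})$, Theorem 3 |
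| Run RandomizedQR | $O(n^{d-1}\log^2n)$ [1] | $O(n^{(1-\varepsilon)d})$, Theorem 4 |
| Halve along the search coordinate | $O(n^{d-1}\log^2n)$, Theorem 5 | $O(n^{(1-\varepsilon)d})$, Theorem 3 |

*Table 2: Summary of results.*

## 2 Preliminaries

### 2.1 Running Example

Consider the formula $(u_1\vee u_3)\wedge(\neg u_2\vee u_4)$. Give each variable two hyperplanes in $\mathbb R^4$.

| Variable | If false | If true |
|---|---|---|
| $u_1$ | $w_1=w_3/10$ | $w_1=0$ |
| $u_2$ | $w_2=0$ | $w_2=w_4/10$ |
| $u_3$ | $w_3=1$ | $w_3=0$ |
| $u_4$ | $w_4=1$ | $w_4=0$ |

An assignment selects four hyperplanes, which meet in one point. The coordinates of this point sum to $w_3+w_4$ plus one tenth of the number of violated clauses. The satisfying assignments are therefore those with sum $0$, $1$ or $2$.

Two difficulties remain. In fixed dimension, each hyperplane must represent many variables and clauses. Also, two hyperplanes from the same row can take part in a vertex that represents no assignment. Section 3 handles the first difficulty and Section 4 the second.

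### 2.2 Splitting Problem Definition

**Dataset.** A dataset consists of $n$ points $p\in\mathbb Q^d$. As in [1], the dual hyperplane of $p$ is
$$z_d+p_1z_1+\dots+p_{d-1}z_{d-1}=p_d .$$
Median regression chooses $z$ to minimize the sum, over all $p$, of the absolute difference between the two sides.

**General position.** The search coordinate is $z_1$. A dataset is in general position if every $d$ dual hyperplanes meet in exactly one point, called a vertex, and these $\binom nd$ vertices have distinct search coordinates.

**Embraced vertices.** For an interval $R=(R_s,R_e)$, let $S_{in}$ be the set of vertices with $z_1\in R$.

> **Weak Splitting.** Given a dataset in general position and an interval with $S_{in}\neq\varnothing$, return a number $v$ such that
> $$\min_{z\in S_{in}}z_1\le v\le\max_{z\in S_{in}}z_1 .$$

Any sampler solves this problem, as does any exact or approximate median.

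**Model.** Time is measured on a randomized word RAM with $O(\log n)$-bit words, and $d$ is fixed. A rational number has $b$ bits if its numerator and denominator have at most $b$ bits.

### 2.3 Other Notation and Known Results

The *height* of $w\in\mathbb R^d$ is $h(w)=w_1+\dots+w_d$. The unit vectors are $e_1,\dots,e_d$.

**SETH.** Throughout, SETH means the following statement. For every $\eta>0$ there is a $q$ such that no bounded-error randomized algorithm decides $q$-SAT on $N$ variables in $O(2^{(1-\eta)N})$ time. The sparsification lemma gives this standard consequence.

**Theorem 1** [12]. *Under SETH, for every $\eta>0$ there are $q$ and $\Delta$ such that the same lower bound holds for $q$-CNF formulas in which each variable occurs in at most $\Delta$ clauses.*

**Number fields.** A totally real field $K$ of degree $D$ has $D$ embeddings $\sigma_1,\dots,\sigma_D$ into $\mathbb R$. Together they map its algebraic integers onto a lattice in $\mathbb R^D$ of covolume $\sqrt{\operatorname{disc}K}$.

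**Theorem 2** (Golod–Shafarevich; see [13]). *There are a positive integer $c_0$ and totally real fields $\mathbb Q=K_0\subset K_1\subset\cdots$, each quadratic over its predecessor, such that the lattice of $K_i$ has covolume at most $c_0^D$, where $D=2^i$.*

To obtain this form, take a real quadratic field with an infinite Hilbert 2-class field tower and refine the tower into quadratic steps. These steps are unramified at all places, so they preserve total reality and the root discriminant.

## 3 Evaluating a Formula at a Vertex, and the Use of Number Fields

This section extends the running example to arbitrary sparse formulas. All proofs are in Appendix A.

### 3.1 Encoding Patterns as Integers

A *pattern* is a vector in $\{0,1\}^P$. Given a map $E$ from patterns to numbers, consider expressions
$$\sum_{i=1}^{T}\prod_{\ell=1}^{L}E(x^{i,\ell}).\tag{1}$$
Call an expression *dirty* if, for some $i$, the patterns $x^{i,1},\dots,x^{i,L}$ have a $1$ in a common coordinate. Otherwise call it *clean*.

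**Lemma 1.** *For all $L,T\ge2$ and $P\ge1$, there is a map $E:\{0,1\}^P\to\mathbb Z$ for which no clean expression has the same value as a dirty one. Both $\max|E|$ and the time to tabulate $E$ are at most $2^{O_L(P\log T)}$.*

The essential feature is that the exponent is linear in $P$ but only logarithmic in $T$.

### 3.2 From Formulas to Hyperplanes

Fix a rational $\varepsilon\in(0,1/2]$, put $\eta=\varepsilon/6$, and take $q,\Delta$ from Theorem 1. Let $\Phi$ be a formula of that kind with $N$ variables and no empty clause. Set
$$L_0=\lceil q\Delta/\eta\rceil,\qquad L=L_0+q\Delta,\qquad W=\lfloor d/L\rfloor,\qquad s=\lceil N/(L_0W)\rceil .$$

**Layers and groups.** Greedily divide the variables into $q\Delta$ classes so that no clause has two variables in one class. Cut the classes into pieces of size at most $\lceil N/L_0\rceil$. Allowing empty pieces, this gives $L$ *layers*.

Divide each layer $\ell$ into $W$ *groups* $(\ell,1),\dots,(\ell,W)$, each of size at most $s$. Add $d-LW$ extra groups with no variables. Each of the $d$ groups owns one coordinate of $w$.

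**Routes.** Give each clause a *route* consisting of one group in each layer. If the clause has a variable in a layer, use the group of that variable. Otherwise use the clause's index modulo $W$.

Each group lies on at most $\Delta s+\lceil\Delta N/W\rceil$ routes. We can therefore color the clauses greedily with
$$P=L\bigl(\Delta s+\lceil\Delta N/W\rceil\bigr)$$
colors so that clauses of the same color have disjoint routes.

**Patterns.** Let $\alpha$ assign the variables of group $(\ell,g)$. For $\ell<L$, coordinate $j$ of the pattern $x^{\ell,g,g'}(\alpha)$ is $1$ exactly when some clause of color $j$

- has a route through both $(\ell,g)$ and $(\ell+1,g')$, and
- has no literal made true by $\alpha$.

Define $x^{L,g}(\alpha)$ in the same way, with no condition on a next layer.

**Hyperplanes.** Take $E$ from Lemma 1 with $T=W^L$. Put $U=(W\max|E|)^L$, and let $Z>2U$ be an integer. The assignment $\alpha$ of group $(\ell,g)$ receives the hyperplane
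$$w_{\ell,g}=\frac1Z\sum_{g'=1}^{W}E\bigl(x^{\ell,g,g'}(\alpha)\bigr)\,w_{\ell+1,g'}\quad(\ell<L),\qquad w_{L,g}=E\bigl(x^{L,g}(\alpha)\bigr).\tag{2}$$
Each extra group receives the hyperplane on which its coordinate is zero.

**Targets.** Let $\mathcal C$ be the set of values of clean expressions. The set of *targets* is
$$\mathcal V=\Bigl\{\sum_{\ell=1}^{L}Z^{\ell-L}f_\ell\;:\;f_1\in\mathcal C,\ \ f_2,\dots,f_L\in\mathbb Z\cap[-U,U]\Bigr\}.$$

**Lemma 2.** *If $d$ is large enough in terms of $\varepsilon$, the following hold for all large $N$.*

1. *We have $sd\le(1+3\eta)N+d$ and $|\mathcal V|\le(2U+1)^L\le2^{\eta N}$. Both $E$ and $\mathcal C$ can be computed in $O(2^{\eta N})$ time.*
2. *The $d$ hyperplanes of a full assignment $\alpha$ meet in a single point $w(\alpha)$. Its coordinates are at most $U$ in absolute value, and its height is an integer multiple of $Z^{1-L}$.*
3. *The assignment $\alpha$ satisfies $\Phi$ if and only if $h(w(\alpha))\in\mathcal V$.*

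## 4 Lower Bounds for the Divide Step

### 4.1 Perturb: Removing Unwanted Vertices from the Slab

Call a $d$-tuple of hyperplanes, or its vertex, *rainbow* if it uses one hyperplane from each group. Only rainbow vertices represent assignments.

The hyperplanes within a group are almost parallel. A small perturbation therefore barely moves a rainbow vertex, but changes the height of every other vertex by much more.

Fix an integer $2\le t\le d$. Let $m$ be the least power of two with $m\ge2^s$ and $m^t\ge d^d2^N$. Put
$$n=dm,\qquad Z=4^Nn^{2d}U^2,\qquad \omega=Z^{-L},\qquad\delta=\frac{\omega}{NU}.$$
By the choice of $m$ and Lemma 2,
$$2^N\le n^t=O\bigl(2^{(1+3\eta)N}\bigr).\tag{3}$$

The procedure $\mathrm{Perturb}(\pi,u,v)$ takes a partial assignment $\pi$, an unassigned variable $u$, and a target $v$.

1. For each group, list the hyperplanes of its assignments that are consistent with $\pi$. Repeat them equally often to obtain $m$ hyperplanes. Write each as $a\cdot w=c$, with coefficient $1$ on the group's own coordinate.
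2. Add $\omega$ to $c$ whenever the hyperplane's assignment makes $u$ true.
3. Add an independent uniform element of $\{\delta/Z,2\delta/Z,\dots,\delta\}$ to every entry of every $a$ and to every $c$.
4. Substitute $w=\sum_jz_jb_j$, where $b_1=e_1$, $b_j=e_j-e_1$ for $1<j<d$, and $b_d=(1,\dots,1,1-d)$. Divide each equation by its coefficient of $z_d$.
5. Return the resulting dataset and the interval $R=(v-\omega/2,\;v+3\omega/2)$.

The substitution is invertible and gives $z_1=h(w)$.

**Lemma 3.** *For large $N$, the output has $Cd\log n$-bit numbers, where $C$ depends only on $\varepsilon$. With probability at least $1-2^{-N}$, it is in general position and satisfies the following.*

1. *The embraced vertices are exactly the rainbow vertices whose assignment $\alpha$ has $h(w(\alpha))=v$.*
2. *Such a vertex has $z_1<v+\omega/2$ if $u$ is false, and $z_1>v+\omega/2$ if $u$ is true.*
3. *Either $S_{in}$ is empty or $|S_{in}|\ge n^{d-t}$.*

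### 4.2 Sampling and Splitting

By part 2 of Lemma 3, one weak split reveals a usable value of one variable. So $N$ splits for each target suffice to solve the formula, as in Algorithm 1 of Appendix B.

**Theorem 3.** *Assume SETH. For every $\varepsilon\in(0,1/2]$ there are $d_0$ and $C$ with the following property. Fix integers $d\ge d_0$ and $2\le t\le d$, and consider inputs in general position with $Cd\log n$-bit numbers. No algorithm with expected time $O(n^{(1-\varepsilon)t})$ and success probability at least $2/3$ can*

*(a) distinguish $S_{in}=\varnothing$ from $|S_{in}|\ge n^{d-t}$, or*

*(b) solve Weak Splitting under the promise $|S_{in}|\ge n^{d-t}$.*

The case $t=d$ is the unrestricted problem. For every $t$, drawing random $d$-tuples until one is embraced gives a uniform sample in $O(n^t)$ expected time under the promise.

### 4.3 RandomizedQR on the Hard Instances

RandomizedQR starts with $R=(-\infty,\infty)$. It samples an embraced vertex and stops if that vertex is optimal. Otherwise it cuts $R$ at the sample and keeps the open part containing the optimum. An *implementation* is any algorithm that reports a sequence of vertices with the same distribution as these samples.

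We can add hyperplanes that place the optimum inside the hard slab. The search then has a constant probability of sampling a vertex that represents a satisfying assignment.

**Theorem 4.** *Assume SETH. For every $\varepsilon>0$ and every sufficiently large fixed $d$, no implementation of RandomizedQR has expected time $O(n^{(1-\varepsilon)d})$. This holds already for median regression on datasets in general position with $O_\varepsilon(d\log n)$-bit numbers.*

### 4.4 Beyond Sampling

**Corollary 1.** *Assume SETH. For every $\varepsilon>0$ and every sufficiently large fixed $d$, none of the following can be done in $O(n^{(1-\varepsilon)d})$ time on rational inputs with $O_\varepsilon(d\log n)$-bit numbers:*

1. *counting the vertices of an arrangement in a slab;*
2. *selecting the vertex of a given rank in the first coordinate;*
3. *finding a vertex with the largest first coordinate;*
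4. *deciding whether some hyperplane contains a point from each of $d+1$ given lists of $n$ points in $\mathbb R^d$ (colorful affine degeneracy).*

For the deterministic question in [1], standard tools match the exponent of the randomized sampler.

**Theorem 5.** *For fixed $d\ge2$ and a dataset in general position, a median embraced vertex can be found deterministically with $O(n^{d-1}\log^2n)$ arithmetic operations.*

## 5 Final Remarks

Under SETH, the best exponent for sampling or halving the embraced vertices is $(1-o(1))d$ as $d$ grows. A method for QR with a substantially smaller exponent must avoid this divide step, as prune-and-search does.

The proof gives no bound for a particular small dimension such as $d=3$, and it does not show that the exponent is exactly $d-1$. It treats splitting hyperplanes perpendicular to the search axis, which are the ones RandomizedQR uses. It also leaves uncolored exact affine degeneracy open, because the perturbation that removes unwanted vertices destroys exact incidences.

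# Appendix

## A Proofs of Theorems and Lemmas

### Proof of Lemma 1

For a totally real field $K$ of degree $D$ and an integer $\rho\ge1$, let $B_K(\rho)$ be the set of algebraic integers $a\in K$ with $|\sigma_j(a)|\le\rho$ for all $j$.

**Counting.** A nonzero algebraic integer has norm at least $1$ in absolute value. Hence the map $a\mapsto(\lfloor\sigma_j(a)\rfloor)_j$ is injective, and
$$|B_K(\rho)|\le(2\rho+1)^D.\tag{4}$$
For a field from Theorem 2, averaging gives a translate of $[0,\rho]^D$ containing at least $(\rho/c_0)^D$ lattice points. Subtracting one of these points from all of them gives
$$|B_K(\rho)|\ge(\rho/c_0)^D.\tag{5}$$

**A shattering bound.** We use a form of Natarajan's lemma [14]. A *box* is a set $J$ of coordinates together with an unordered pair of distinct values for each coordinate in $J$. A family $F$ of vectors *shatters* the box if all $2^{|J|}$ choices of values occur in $F$.

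Every finite nonempty $F$ shatters at least $|F|$ boxes. To see this, use induction on $|F|$. A single vector shatters the empty box. Otherwise split $F$ according to the value of a nonconstant coordinate $j$. No part shatters a box involving $j$. If a box is shattered by $r\ge1$ parts, then $F$ shatters that box and $\binom r2$ extensions of it to $j$. Since $1+\binom r2\ge r$, the claim follows.

**Algebraic codewords.** Put $G=2\cdot4^LT$, $\rho=2c_0G$ and $k=4c_0+1$. Choose a constant $c_1\ge1$ such that $ek^2y<2^y$ for all $y\ge c_1$. Let $D$ be the least power of two with $D\ge c_1P$, and let $K$ be the field of degree $D$ from Theorem 2.

By (5), at least $2^D$ of the floor vectors of $B_K(\rho)$ are congruent to one another modulo $G$. In this family, each coordinate takes at most $k$ values. The number of boxes on at most $P$ coordinates is at most
$$\sum_{i\le P}\binom Di k^{2i}\le(ek^2D/P)^P<2^D.$$
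So a larger box is shattered, and by restriction so is a box on exactly $P$ coordinates. Number these coordinates $1,\dots,P$, and write its pairs as $\{f_j,f_j+\lambda_j\}$. Then $G\le|\lambda_j|\le2\rho$.

For each pattern $x$, choose an element whose floors on these coordinates are $f_j+x_j\lambda_j$. Subtract the element chosen for $x=0$. This gives elements
$$a_x\in B_K(2\rho)\quad\text{with}\quad|\sigma_j(a_x)-x_j\lambda_j|<1\quad(1\le j\le P).\tag{6}$$

**Separation.** Evaluate (1) with $a_x$ in place of $E(x)$, and put $M_j=T(2|\lambda_j|)^{L-1}$. Under $\sigma_j$, the products having a factor with $x_j=0$ contribute at most $M_j$ in total absolute value. A clean value $Y$ therefore has $|\sigma_j(Y)|\le M_j$ for every $j\le P$.

The products in which every factor has $x_j=1$ all have the same sign under $\sigma_j$. Each has absolute value at least $(|\lambda_j|/2)^L\ge4M_j$. A dirty value $Y'$ therefore has $|\sigma_j(Y')|\ge3M_j$ for some $j$. In particular, $Y\ne Y'$.

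**Rounding.** Every conjugate of $Y-Y'$ is at most $H=2T(2\rho)^L$ in absolute value. Its norm is a nonzero integer, so
$$|\sigma_1(Y-Y')|\ge H^{1-D}.$$
Put $Q=LH^D$ and $E(x)=\lfloor Q\sigma_1(a_x)\rfloor$. Replacing each $\sigma_1(a_x)$ by $E(x)/Q$ changes the difference of two expressions by at most
$$2TL(2\rho)^{L-1}/Q<H^{1-D}.$$
Clean and dirty values thus remain distinct. Also $|E(x)|\le2\rho Q=2^{O_L(P\log T)}$.

**Finding the codewords.** Separation and rounding work in any totally real field of degree $D$ in which (6) holds with $|\lambda_j|\ge G$. We find such a field by exhaustive search.

By (4) and (5), the set $B_{K_i}(4c_0^2)$ is larger than $B_{K_{i-1}}(4c_0^2)$. It therefore contains some $\theta\notin K_{i-1}$. Let $\theta'$ be the conjugate of $\theta$ over $K_{i-1}$. Then
$$K_i=K_{i-1}(\sqrt{\gamma_i}),\qquad\gamma_i=(\theta-\theta')^2\in B_{K_{i-1}}(64c_0^4).$$
We try every tower of degree $D$ obtained by successively adjoining square roots of totally positive nonsquares satisfying this bound. By (4), there are $2^{O(D)}$ such towers. One of them is the tower of Theorem 2.

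In any such tower, let $a\in B_{K_i}(r)$ have conjugate $a'$ over $K_{i-1}$. Then
$$a=\tfrac12\bigl(y+y'/\sqrt{\gamma_i}\bigr),\qquad y=a+a',\quad y'=(a-a')\sqrt{\gamma_i},$$
and both $y$ and $y'$ lie in $B_{K_{i-1}}(16c_0^2r)$. So we can list $B_{K_i}(r)$ recursively, by trying all pairs and testing integrality and the sizes of the conjugates. At depth $j$, the list has at most $(2(16c_0^2)^jr+1)^{D/2^j}=(2r)^{O(D)}$ members. These lists also supply the candidates $\gamma_i$ and identify the squares among them.

Represent elements in the basis of products of the $\gamma_i^{-1/2}$. The same recursion shows that members of $B_K(r)$ have coordinates with $O(\log(2Dr))$ bits. A product of two basis elements, multiplied by the product of the norms of the $\gamma_i$, lies in $B_K(2^{O(D)})$. The multiplication table thus has polynomial size, and each arithmetic operation or test takes polynomial time by standard exact methods [15].

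Finally, try every choice of $P$ embeddings and of integers $\lambda_j$ with $G\le|\lambda_j|\le2\rho$. For each choice, search $B_K(2\rho)$ for elements satisfying (6). The total time is $\rho^{O(D)}=2^{O_L(P\log T)}$. ∎

### Proof of Lemma 2

**Part 1.** We have $L\le(1+\eta)L_0$ and $d\le L(W+1)$. Once $W\ge1/\eta$,
$$sd\le(1+\eta)^2N+d\le(1+3\eta)N+d.$$
For $N\ge W$ we have $P=O_\varepsilon(N/W)$. By Lemma 1, both $(2U+1)^L$ and the time to compute $E$ are
$$2^{O_\varepsilon(N\log W/W)}.$$

To compute $\mathcal C$, list the products of the $L$-tuples of patterns with no common $1$. Then form their $T$-fold sumset, removing duplicates after each addition. All values lie in $[-U,U]$, so the time has the same form. These bounds are at most $2^{\eta N}$ once $W$ is large enough in terms of $\varepsilon$.

**Part 2.** The system (2) is triangular with unit diagonal. Back substitution shows that $Z^{L-\ell}w_{\ell,g}$ is a sum over all sequences of groups leading from $(\ell,g)$ to layer $L$. Each sequence contributes the product of the codewords along it. Hence $|w_{\ell,g}|\le U$, and
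$$F_\ell=Z^{L-\ell}\sum_gw_{\ell,g}$$
is an integer in $[-U,U]$. The height is $\sum_\ell Z^{\ell-L}F_\ell$.

**Part 3.** The number $F_1$ is the value of an expression (1), with one product for each sequence $(g_1,\dots,g_L)$.

Suppose that the patterns along a sequence share a $1$ in coordinate $j$. Each pattern is witnessed by a clause of color $j$. Consecutive witnesses have a group in common, so they are the same clause. The route of this clause is the given sequence and contains all its variables. None of its literals is true, so it is violated.

Conversely, a violated clause gives a common $1$ along its route. By Lemma 1, $\alpha$ satisfies $\Phi$ exactly when $F_1\in\mathcal C$.

If $F_1\in\mathcal C$, the height is a target. If the height equals the target given by $f_1,\dots,f_L$, then $F_1\equiv f_1\pmod Z$. Since $Z>2U$, it follows that $F_1=f_1\in\mathcal C$. ∎

### Proof of Lemma 3

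Here $N\to\infty$, and implicit constants may depend on $d$ unless marked otherwise. Number the groups $1,\dots,d$, and put $\beta=2U/Z$. Before and after perturbation, each normal in group $g$ satisfies
$$\|a-e_g\|_\infty\le\beta.\tag{7}$$
Every entry of $b_d$ is nonzero, so $a\cdot b_d\ne0$ and step 4 is valid.

Before the division in step 4, all coefficients are multiples of $1/(NUZ^{L+1})$ of size $O(U)$. By (3) and $U\le2^N$, we have $\log Z\le6d\log n$. The output therefore has $O_\varepsilon(d\log n)$-bit numbers.

**General position.** The determinant of $d$ normals is a nonzero polynomial in their entries. For two distinct $d$-tuples, equality of heights becomes a polynomial equation of degree at most $2d$ after clearing denominators. This polynomial is nonzero because, for generic normals, a height depends on every constant term in its tuple.

Each coefficient is uniform on $Z$ values. By the Schwartz–Zippel lemma, general position fails with probability $O(n^{2d}/Z)$.

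**Rainbow tuples.** Let a rainbow tuple represent $\alpha$, and let $A$ be its matrix of perturbed normals. By (7), $A^{-1}=I+O(\beta)$. If $u$ belongs to group $g$, the perturbed vertex $w$ satisfies
$$A\bigl(w-w(\alpha)\bigr)=\omega\,\alpha(u)\,e_g+O(\delta U),$$
where $\alpha(u)\in\{0,1\}$. Since $\delta U=\omega/N$,
$$h(w)=h(w(\alpha))+\omega\,\alpha(u)+o(\omega).$$
Both $h(w(\alpha))$ and $v$ are integer multiples of $Z\omega$. So the vertex is embraced exactly when they are equal, and part 2 follows.

**Other tuples.** Condition on the normals. Consider a tuple with independent normals $a_1,\dots,a_d$ that omits group $g$. Write
$$(1,\dots,1)=\sum_i\mu_ia_i .$$
Coordinate $g$ and (7) give $\max_i|\mu_i|\ge1/(d\beta)$.

The height of the vertex is $\sum_i\mu_ic_i$. Fix all constant terms except one with the largest $|\mu_i|$. The vertex is embraced only if this last term lies in an interval of length at most $2\omega d\beta$. That event has probability at most
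$$2\omega d\beta/\delta+1/Z=O(NU^2/Z).$$
There are at most $n^d$ tuples. Including general position, the total failure probability is $O(N4^{-N})\le2^{-N}$. This proves part 1.

**Multiplicity.** Each assignment consistent with $\pi$ is represented by at least $m^d/2^N\ge d^dm^{d-t}\ge n^{d-t}$ rainbow tuples. This proves part 3. ∎

### Proof of Theorem 3

By decreasing $\varepsilon$, we may assume that it is rational. Suppose that such an algorithm exists. Stop each run at twenty times its expected time bound, and give an arbitrary answer if it has not finished. On valid inputs it still succeeds with probability greater than $0.6$. A majority over $O(N)$ runs reduces the error of a decision to $2^{-N}$.

For (a), run the algorithm on $\mathrm{Perturb}(\varnothing,u,v)$ for each target $v$, with any fixed variable $u$. By Lemmas 2 and 3, $\Phi$ is satisfiable exactly when one of these slabs is nonempty. Every nonempty slab meets the density promise.

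For (b), run Algorithm 1. It accepts only after checking a satisfying assignment. Suppose that $\Phi$ is satisfiable, and consider a target $v$ attained by an assignment. We maintain the invariant that $\pi$ extends to some $\alpha$ with $h(w(\alpha))=v$.

The invariant and Lemma 3 guarantee the promise. If both values of $u$ admit such an extension, either choice preserves the invariant. If only one does, all embraced vertices lie on the corresponding side of $v+\omega/2$. Every correct output lies on that side too, so the majority selects the right value. The final assignment satisfies $\Phi$ by Lemma 2.

Both reductions use at most $N2^{\eta N}$ instances, so their total error is $o(1)$. Building an instance takes $n\cdot\operatorname{poly}(N)$ time, and $(1-\varepsilon)t\ge1$. By (3), the total time is
$$\operatorname{poly}(N)\cdot2^{\eta N}\cdot2^{(1-\varepsilon)(1+3\eta)N}\le\operatorname{poly}(N)\cdot2^{(1-2\eta)N}.$$
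This contradicts Theorem 1. ∎

### Proof of Theorem 4

We may assume that $\varepsilon\le1/2$ is rational. Take $t=d$ and fix a target $v$, noting that $|v|\le2U$. Use Perturb with $\pi=\varnothing$ and without step 2. Before step 3, add the following hyperplanes.

- Each group $g$ receives one *anchor* $w_g=\kappa_g$. For $g<d$, choose $\kappa_g$ randomly in $[3U,4U]$. Put $\kappa_d=v-\sum_{g<d}\kappa_g$, which lies in $[-4dU,-4U]$.
- Each group $g$ receives $m$ *guards* $w_g=c$. Their constants are random in $[5dU,6dU]$ if $g<d$, and in $[-6dU,-5dU]$ if $g=d$.

All random choices are independent uniform multiples of $1/Z$. Now $n=d(2m+1)$, and we define $Z$ using this $n$. The bounds (3) and (7) still hold.

**Vertices in the slab.** The proof of Lemma 3 applies unchanged to general position, to non-rainbow tuples, and to rainbow tuples of original hyperplanes. The anchors meet at a point $w^*$ of height $v+o(\omega)$, which lies in the slab.

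Every remaining rainbow tuple has height $\sum_g\mu_gc_g$, where the $\mu_g=1+o(1)$ depend only on the normals. If the tuple contains a guard, its height depends on that guard's random constant with coefficient $1+o(1)$. Otherwise it contains some anchors but not all. Then, for some $g<d$, it contains exactly one of the anchors $g$ and $d$, so its height depends on $\kappa_g$ with coefficient $\pm1+o(1)$.

Since $\omega=o(1/Z)$, such a vertex lies in the slab with probability at most $1/Z$. With probability $1-o(1)$, the slab therefore contains exactly $w^*$ and the vertices of assignments with unperturbed height $v$.

**The optimum.** Up to a constant factor, the median regression loss is
$$\sum_i\frac{|a_i\cdot w-c_i|}{|a_i\cdot b_d|}.$$
At $w^*$, the $m$ original hyperplanes of a group have residuals of one sign, and its $m$ guards have residuals of the other sign. By (7), the gradients of all these terms sum to $O(n\beta)=o(1)$.

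The anchor terms vanish at $w^*$, and their total derivative in every unit direction is $\Omega(1)$. All directional derivatives of the loss are therefore positive. By convexity, $w^*$ is the unique optimum.

**The samples.** Suppose that an assignment attains $v$. Then the predecessor or successor of $w^*$ in the order of heights lies in the slab. This neighbor represents a satisfying assignment.

During RandomizedQR, both it and $w^*$ remain embraced until one of them is sampled. The algorithm cannot stop earlier, and each is equally likely to come first. So the neighbor is sampled with probability $1/2$.

For each target, repeat this experiment a constant number of times, with the cutoff used for Theorem 3. Check the assignments represented by the reported vertices. This decides satisfiability within the same time bound as before, contradicting Theorem 1. ∎

### Proof of Corollary 1

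Counting decides whether a slab is empty. Selection does so by binary search over ranks, and the logarithmic overhead is absorbed by decreasing $\varepsilon$. Parts 1 and 2 thus follow from Theorem 3(a) with $t=d$.

For part 3, apply the projective map
$$z\mapsto\frac{(1,z_2,\dots,z_d)}{z_1-R_s}.$$
It sends hyperplanes to hyperplanes and increases bit lengths by a constant factor. The embraced vertices correspond exactly to the new vertices with first coordinate greater than $1/(R_e-R_s)$.

For part 4, take the $d$ unperturbed lists of hyperplanes with $t=d$, and add a list containing the hyperplane $h(w)=v$. Repeat entries so that each list has length $n$. A rainbow vertex lies on the added hyperplane exactly when the corresponding $d+1$ vectors $(a,c)$ are linearly dependent.

By (7), the entries of each normal have a positive sum. Scale each vector to make this sum $1$, and delete one entry of $a$. This gives points of $\mathbb R^d$ that are affinely dependent exactly when the vectors are linearly dependent. One call for each target now decides $\Phi$, within the time bound used for Theorem 3. ∎

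### Proof of Theorem 5

Assume $n>d$. Each set of $d-2$ hyperplanes meets in a plane, in which the other hyperplanes form a line arrangement. Regard its vertices as an implicit list sorted by $z_1$. In $O(n\log n)$ time, we can select an element of this list [2] or find the rank of a value by counting inversions.

There are $O(n^{d-2})$ lists, and each vertex occurs in exactly $\binom d2$ of them. After ranking $R_s$ and $R_e$, the task is to select a known rank from their multiset union.

Maintain an open interval containing the answer. In each list, select the median of the elements inside the interval. Take the weighted median of these medians, with the numbers of surviving elements as weights, and rank it in all the lists. Either it is the answer, or cutting the interval there discards at least a quarter of the survivors. There are $O(\log n)$ rounds, each costing $O(n^{d-1}\log n)$. ∎

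## B Pseudocode

**Algorithm 1: Satisfiability from Weak Splitting**

```
Input: a formula Φ as in Theorem 1
Compute the groups, the encoding E, and the targets V
for each v in V:
    π ← the empty assignment
    for each variable u:
        (dataset, R) ← Perturb(π, u, v)
        run Weak Splitting O(N) times on (dataset, R), with a time cutoff
        set u true in π if most outputs exceed v + ω/2, and false otherwise
    if π satisfies Φ: return "satisfiable"
return "unsatisfiable"
```

## References

1. S. Shetiya, S. Hasan, A. Asudeh and G. Das. Efficient strongly polynomial algorithms for quantile regression. arXiv:2307.08706, 2023.
2. R. Cole, J. Salowe, W. Steiger and E. Szemerédi. An optimal-time algorithm for slope selection. *SIAM J. Comput.* 18, 1989.
3. J. Erickson and R. Seidel. Better lower bounds on detecting affine and spherical degeneracies. *Discrete Comput. Geom.* 13, 1995. Erratum, 1997.
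4. J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.* 28, 1999.
5. M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
6. E. Zemel. An O(n) algorithm for the linear multiple choice knapsack problem and related problems. *Inform. Process. Lett.* 18, 1984.
7. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348, 2005.
8. L. Valiant. Completeness classes in algebra. *STOC*, 1979.
9. R. Williams. On the difference between closest, furthest, and orthogonal pairs. *SODA*, 2018.
10. L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory Comput.* 16, 2020.
11. B. Saha, Y. Xu and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, 2026. Cited from memory, for credit only.
12. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.
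13. P. Roquette. On class field towers. In J. Cassels and A. Fröhlich, editors, *Algebraic Number Theory*. Academic Press, 1967.
14. B. K. Natarajan. On learning sets and functions. *Machine Learning* 4, 1989.
15. H. W. Lenstra, Jr. Algorithms in algebraic number theory. *Bull. Amer. Math. Soc.* 26, 1992.
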